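# Manageable Package Structures for Auctions of Time Intervals

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many auctions sell the use of sites over time, or over another ordered dimension such as frequency. We study rules under which a bid may ask for any package of sites from a published family, for any interval. We assume that every single site is a package. We determine which families make it manageable to find the revenue maximizing set of bids. The answer is one number, the *mobility* of the family, defined by a token game on its packages.

Bounded mobility gives a polynomial algorithm. A recursively enumerable class of families with unbounded mobility admits no polynomial algorithm unless FPT = W[1]. With no complexity assumption, bounded mobility is necessary and sufficient for linear programming formulations of polynomial size. For classes closed under deleting sites and packages, the problem is NP-hard if unions of packages contain arbitrarily long lines, in a sense that we define. Otherwise it can be solved in time $2^{s^{o(1)}}$ on inputs of size $s$.

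## 1 Introduction

An airline wants several gates for the same afternoon. A telephone company wants one contiguous band of frequencies in several regions. A railway operator wants several track sections for the same hour. In each case, what is sold has an ordered dimension, and bidders need intervals in it. The auction designer must decide which groups of gates, regions or sections may be requested together.

Rothkopf, Pekeč and Harstad [15] proposed making such decisions so that the winning bids can provably be computed. They showed that nested combinations are manageable, that intervals on a line are manageable, and that rectangles in a grid are not. They also argued that manageability depends on the structure of the allowed combinations. This raises the problem of finding *all* of the manageable structures.

This paper solves that problem for auctions with an ordered dimension, provided that single sites may be bid for. Nothing else is assumed about the packages. A site may itself stand for several attributes, and packages may be of any size and may overlap in any way. We show that a simple token game decides manageability. One algorithm handles every class of families on which the number of tokens is bounded. Every other recursively enumerable class is W[1]-hard. The same boundary holds unconditionally for linear programs. For classes closed under deletion, we also show that a second line hidden among the packages is the only source of NP-hardness, unless all of NP can be solved in time $2^{s^{o(1)}}$.

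Section 2 reviews earlier work, and Section 3 states the results. Section 4 connects the game to the structure of outcomes. Sections 5 and 6 give the algorithm and the lower bounds, and Section 7 treats NP-hardness.

## 2 Additional Background - Known Structures and Methods

Since [15], many sufficient conditions for manageability have been found. Conitzer, Derryberry and Sandholm [3] treat bids that are connected in an item graph of bounded treewidth, and Gottlob and Greco [6] extend this through hypertree decompositions. The item graph condition does not describe the auctions studied here. If just the single sites and the set of all sites are packages, every item graph has connected rows and columns, and hence large treewidth. Yet this auction is easy.

The closest results concern particular structures or bound the number of sites. Vangerven, Goossens and Spieksma [17] give a polynomial algorithm for connected, gap-free bids on a fixed number of rows. Arkin and Silverberg [1] solve a related interval scheduling problem on a fixed number of machines, and Hermelin, Itzhaki, Molter and Shabtay [10] prove that problem W[1]-hard in the number of machines. We know of no earlier necessary and sufficient condition for arbitrary families of packages.

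Several ideas below are borrowed. The form of Theorem 1 follows Grohe's classification of homomorphism problems [8], and the embedding of a clique problem in rows and columns is standard in such reductions. Our game is a relative of token sliding [9]. The parity argument in Observation 4 is the mountain climbing argument [5]. The dynamic program works on connected pieces with small boundary, as in [2]. The bound on linear programs uses the lifting theorem of Kothari, Meka and Raghavendra [12] and a functional from Grigoriev's work on knapsack [7].

## 3 Formulation of the Problem

Let $X$ be a finite set of **sites**. A **family** $\mathcal B$ is a collection of nonempty subsets of $X$, called **packages**, that includes every singleton. The assets are the pairs in $X\times\{1,\dots,T\}$. A **bid** is a set $v=B\times[l,r]$ with $B\in\mathcal B$, together with a price $w(v)\ge 0$. An **outcome** is a set of pairwise disjoint bids, and an optimal outcome maximizes the total price.

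The input lists $\mathcal B$ and $m$ distinct bids, and we assume $m,|\mathcal B|\ge2$. Only the order of the endpoints matters, so an algorithm may assume $T\le 2m$. Running times count arithmetic operations on prices.

A collection of sets is **connected** if its intersection graph is connected, and its **components** are those of that graph. A **connected set** of sites is the union of a nonempty connected collection of packages.

Now place tokens on distinct sites. A package is **free** if it contains at most one token. A **move** takes a free package that contains a token and shifts that token to any site of the package. A package is **usable** if it is free after some sequence of moves, possibly empty. The placement is **linked** if one component of the usable packages covers all of its tokens. The **mobility** $\mu=\mu(\mathcal B)$ is the largest number of tokens in a linked placement.

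Removing tokens preserves linkedness. Hence a search through placements computes $\mu$ in time $|\mathcal B|^{O(\mu)}$.

**Example:** Nested families have mobility 1. Given two tokens, neither can leave the largest package that initially contains it and not the other, and no larger package is ever free. On the other hand, take the disjoint pairs $\{a_i,b_i\}$, $1\le i\le k$, and add the one package $\{a_1,\dots,a_k\}$. Tokens on $b_1,\dots,b_k$ are now linked.

**Example:** Let the sites be the points of a projective plane. Let the packages be the singletons and the complements of lines. This family is far from nested, but its mobility is at most 3. With four or more tokens, the complement of a line is free only if all but at most one token lie on that line. The tokens on the line then never move, and no other complement becomes free.

**Theorem 1** *(a) An optimal outcome can be found in time $m^{O(\mu)}|\mathcal B|^{O(\mu^5)}$.*

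*(b) On any recursively enumerable class of families with unbounded mobility, there is no polynomial algorithm for finding an optimal outcome unless* FPT = W[1].

The **outcome polytope** is the convex hull of the incidence vectors of outcomes. A **formulation** is a linear system whose solution set projects onto this polytope. Its size is its number of inequalities.

**Theorem 2** *(a) The outcome polytope has a formulation of size $m^{O(\mu)}|\mathcal B|^{O(\mu^5)}$.*

*(b) There is an absolute constant $\gamma>0$ with the following property. For every family with $\mu\ge65$ and infinitely many $m$, there are $m$ bids for which every formulation has size at least $m^{\gamma\mu}$.*

Thus a class of families has formulations of polynomial size if and only if its mobility is bounded.

A **$k$-line** consists of distinct sites $o,a_1,\dots,a_k,b_1,\dots,b_k$ and connected sets $X_1,\dots,X_k,Y_1,\dots,Y_k$. Among these $2k+1$ sites, $X_i$ must contain exactly $o,a_1,\dots,a_i$, and $Y_i$ must contain exactly $o,b_1,\dots,b_i$. A class is **hereditary** if it is closed under renaming sites, deleting a package that is not a singleton, and deleting a site from $X$ and from all packages.

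**Theorem 3** *(a) If a hereditary class contains $k$-lines for all $k$, then finding an optimal outcome on this class is NP-hard.*

*(b) For each fixed $k$, an optimal outcome for a family with no $k$-line can be found in time $(m|\mathcal B|)^{2^{O(\sqrt{\log m})}}$. This is $2^{s^{o(1)}}$ for inputs of size $s$.*

*(c) Some recursively enumerable hereditary class has unbounded mobility and no 4-line.*

Part (c) shows that Theorem 1(b) cannot be improved to NP-hardness, even for hereditary classes, unless NP has algorithms running in time $2^{s^{o(1)}}$.

## 4 Sequences of Packages

Let $\sigma=(B_1,\dots,B_L)$ be a sequence of packages, with repetitions allowed. For each site $x$, join the positions of every two consecutive occurrences of $x$ by an edge, called a **wire** on $x$. This defines a multigraph $\Gamma(\sigma)$ on the positions. It is connected exactly when the packages form a connected collection, and we then call $\sigma$ connected.

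A position is an **entry** if it is the first occurrence of some site. It is an **exit** if it is the last occurrence of some site. The **flow** of $\sigma$ is the largest number of vertex-disjoint paths from entries to exits. A path may be a single position, and it may go both forward and backward in the sequence.

A **block** is a set of consecutive positions. The graph of a block is the subgraph that it induces. Its components are connected sequences on disjoint sets of sites. A position with a wire from before the block is an entry of its component, and a position with a wire to after the block is an exit.

**Observation 4** *The mobility of a family is the largest flow of a connected sequence of its packages.*

**Proof:** Take a linked placement. Moves are reversible, so one play visits every reachable placement. The tokens stay in one component of the usable packages. At each placement of this play, list all the free packages of that component, ending with the package used for the next move, if there is one. The resulting sequence is connected.

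For a given token, consider the positions at which the listed package contains it. Between two consecutive such positions the token rests on one site, which no intervening package contains. So these positions form a path, and for the same reason the first is an entry and the last is an exit. Different tokens give disjoint paths, since the listed packages are free.

Conversely, take a connected sequence with $k$ disjoint entry-exit paths. Extend each path by a wire from a new position $0$, on a site that first occurs at its start. Likewise extend it by a wire to a new position $L+1$. A *state* consists of an integer $t\in[0,L]$ and, from each path, one wire whose ends $p<q$ satisfy $p\le t<q$. The chosen wires are on distinct sites, so they define a placement.

For each $p\in\{t,t+1\}\cap[1,L]$ the state has one transition. The package $B_p$ contains the site of a chosen wire exactly when $p$ is an end of that wire. The paths are disjoint, so $B_p$ is free.

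- If no chosen wire has the end $p$, keep the wires and exchange the values $p-1$ and $p$ of $t$.
- Otherwise, replace that wire by the other wire of its path at $p$. Put $t=p$ if the new wire leads forward from $p$, and $t=p-1$ if it leads backward.

Each transition changes the state, is undone by the transition at the same $p$, and either is a legal move or leaves the tokens in place. There is exactly one state with $t=0$ and exactly one with $t=L$. These two states have one transition each, and all others have two. Hence a path of transitions joins them. Along it $t$ takes every value, so every $B_p$ is usable. The initial placement is therefore linked. ∎

**Observation 5** *A $k$-line yields a connected sequence with flow at least $k$. Hence a family has no $(\mu+1)$-line.*

**Proof:** At stage $i=1,\dots,k$, list packages that make up $X_i$ and then packages that make up $Y_{k+1-i}$. Each stage is a connected block containing $o$. It contains the first occurrence of $a_i$ and the last occurrence of $b_{k+1-i}$. Thus each stage contains an entry-exit path. ∎

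We say that $R$ **splits** $M$ if $M$ has sites both inside and outside $R$.

**Observation 6** *Suppose that $\mathcal B$ has no $k$-line.*

*(a) There are no chains $X_0\subset\dots\subset X_k$ and $Y_0\subset\dots\subset Y_k$ of connected sets, with $X_0\cap Y_0\neq\emptyset$, in which every step of either chain adds a site outside the last member of the other.*

*(b) Among pairwise disjoint connected sets, at most $2k-1$ are split by any one connected set.*

*(c) Every connected collection of packages has a subcollection of at most $4k^2$ packages with the same union.*

**Proof:** In (a), a common site and the added sites would form a $k$-line.

In (b), suppose that $R$ splits $2k$ of the sets. Start both chains at $R$, and add $k$ of the sets to each chain, one at a time. This contradicts (a).

For (c), take a minimal connected subcollection with the same union, and a breadth-first search tree of its intersection graph. By minimality, each leaf other than the root has a site that lies in no other member. If there were $2k$ such leaves, we could start both chains at the union of the remaining members and add the leaves one at a time. So there are at most $2k-1$.

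Paths from the root are induced. An induced path $P_{-k-1},\dots,P_{k+1}$ would contradict (a), with $X_i=P_0\cup\dots\cup P_i$ and $Y_i=P_0\cup\dots\cup P_{-i}$. Indeed, step $i$ of the first chain adds the sites of $P_i\cap P_{i+1}$, and the second chain is symmetric. So the depth is at most $2k+1$, and there are at most $1+(2k-1)(2k+1)=4k^2$ members. ∎

The next theorem is the key to the algorithm. A *bramble* is a collection of connected vertex sets, any two of which intersect or are joined by an edge. Its *order* is the least number of vertices that meet all its members. Seymour and Thomas [16] proved that the largest order of a bramble is the treewidth plus one.

**Theorem 7** *If every component of every block of $\sigma$ has flow at most $\varphi$, then $\Gamma(\sigma)$ has treewidth at most $4\varphi+2$.*

**Proof:** Suppose that there is a bramble of order $\theta\ge4\varphi+4$. Let $V$ be the set of positions. For $U\subseteq V$, let $\operatorname{ord}(U)$ be the order of the collection of members contained in $U$. Deleting a vertex from $U$ lowers this by at most one. If $\operatorname{ord}(U)\ge1$, those members all lie in one component of the graph induced by $U$. Call it $\operatorname{main}(U)$. It has the same order as $U$, and it can only shrink as $U$ shrinks.

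Choose a prefix $P$ of the sequence with
$$\operatorname{ord}(V-P)=\theta-2\varphi-2\ge2\varphi+2. \tag{1}$$
Call a suffix $F$ of $V-P$ *screened* if $\operatorname{main}(V-P-S)$ misses $F$ for some set $S$ with $|S|\le\varphi$. The empty suffix is screened, and $V-P$ is not. So there is a suffix $F$, screened by a set $S_1$, such that the next longer suffix $F'=F\cup\{f\}$ is not screened.

Let $Z=V-P-F'$. This block contains $\operatorname{main}(V-P-S_1)-\{f\}$, so $\operatorname{ord}(Z)\ge\varphi+1$. By Menger's theorem, a set $S_2$ of at most $\varphi$ positions meets every entry-exit path of $\operatorname{main}(Z)$. Thus $Y=\operatorname{main}(Z-S_2)$ cannot have neighbors in both $P$ and $F'$. If it had none in $F'$, it would equal $\operatorname{main}(V-P-S_2)$, and $F'$ would be screened. So $Y$ has no neighbor in $P$.

Let $S=S_1\cup S_2\cup\{f\}$. By (1), $Y'=\operatorname{main}(V-P-S)$ exists. It misses $F$, by the choice of $S_1$. Hence it lies in $Z-S_2$, and therefore in $Y$. So $Y'$ has no neighbor in $P$, which means that $Y'=\operatorname{main}(V-S)$. Consequently
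$$\operatorname{ord}(V-P)\ge\operatorname{ord}(Y')=\operatorname{ord}(V-S)\ge\theta-2\varphi-1,$$
contrary to (1). ∎

## 5 Structures of Bounded Mobility

Sorting the bids of an outcome by starting time gives a sequence of packages. Its graph joins two winning bids when they are consecutive users of some site. Theorem 7 says that this graph has small separators. The bid taker does not know the graph, however, so we must show that the pieces cut off by small separators can be listed in advance.

Let $S$ be an outcome. An **$S$-gap** is a maximal set $\{x\}\times[l,r]$ of assets not sold in $S$. The **$S$-shadow** of a bid disjoint from the bids of $S$ is the union of the $S$-gaps that it meets. An **$S$-region** is the union of a nonempty connected collection of $S$-shadows of submitted bids.

**Observation 8** *If $\mathcal B$ has no $k$-line, there are at most $(|\mathcal B|+1)^{16k^3(|S|+1)^2}$ $S$-regions.*

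**Proof:** Add dummy bids $X\times\{0\}$ and $X\times\{T+1\}$ to $S$. Every gap lies between two bids $u,u'$, which we call its *type*. There are at most $(|S|+1)^2$ types, where $|S|$ does not count the dummies. Gaps of type $(u,u')$ have the same interval $Z$, and their sites lie in both packages $B_u$ and $B_{u'}$.

Fix a type, and a region formed by the shadows of a set $\mathcal D$ of bids. Take the bids of $\mathcal D$ whose intervals lie in $Z$, and divide their packages into components. Let $M_1,M_2,\dots$ be the unions of those components that contain the site of some gap of this type. A gap of this type belongs to the region exactly when its site lies in some $M_i$.

Suppose that some $M_i\subseteq B_u\cap B_{u'}$. Then all gaps met by the bids of this component have their intervals in $Z$. Any bid of $\mathcal D$ that meets one of these gaps also has its interval in $Z$, and so belongs to the same component. Since the shadows are connected, $M_i$ is then the only one of these sets.

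Otherwise every $M_i$ is split by $B_u$ or $B_{u'}$. A dummy splits nothing, so Observation 6(b) shows that there are fewer than $4k$ sets $M_i$. By Observation 6(c), each is a union of at most $4k^2$ packages. Thus at most $16k^3$ packages determine the gaps of each type in the region. ∎

The $S$-regions can be listed in time polynomial in their number and the input size. One starts from single shadows and repeatedly adds an intersecting shadow.

**Observation 9** *Let $\mathcal R=\{R_1,\dots,R_t\}$ be a weighted collection of nonempty sets that contains the union of any two intersecting members. The largest total weight of pairwise disjoint members can be found in polynomial time.*

**Proof:** Let $g_j(U)$ be the optimum that uses only those of $R_1,\dots,R_j$ that lie in $U$. Divide these sets into components, with unions $U_1,U_2,\dots$. Then each $U_i$ belongs to $\mathcal R$, and $g_j(U)=\sum_i g_j(U_i)$. It therefore suffices to tabulate $g_j(R)$ for $R\in\mathcal R$.

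We have $g_0=0$. If $R_j\not\subseteq R$, then $g_j(R)=g_{j-1}(R)$. Otherwise $g_j(R)$ is the larger of $g_{j-1}(R)$ and the weight of $R_j$ plus $g_{j-1}(R-R_j)$. ∎

The following algorithm assigns a value to each region.

INPUT: the bids and an integer $\tau$.

1. List the $S$-regions for every outcome $S$ with $|S|\le\tau+1$.
2. Process all listed regions $K$ in order of increasing cardinality. Let $\operatorname{val}(K)$ be the maximum of $0$ and all the numbers
$$w(v)+P_S(K-v),\qquad |S|\le\tau+1,\quad v\in S,\quad v\subseteq K.$$
Here $P_S(U)$ is the largest total value of pairwise disjoint $S$-regions inside $U$.
3. Return $P_\emptyset(X\times[1,T])$, and recover the winning bids by backtracking.

The regions used in Step 2 are smaller than $K$, so their values are known. The $S$-regions inside a given set satisfy the hypothesis of Observation 9, which computes $P_S$.

**Theorem 10** *Suppose that $\mathcal B$ has no $k$-line and that every connected sequence of length at most $m$ has flow at most $\varphi$. With $\tau=4\varphi+2$, the algorithm finds an optimal outcome in time $m^{O(\varphi)}|\mathcal B|^{O(k^3\varphi^2)}$.*

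**Proof:** The running time follows from Observations 8 and 9. By induction, every sum considered for $\operatorname{val}(K)$ is the revenue of an outcome inside $K$. It remains to show that the revenue of every outcome $\mathcal C$ is among the sums considered in Step 3.

By Theorem 7, the graph of $\mathcal C$ has treewidth at most $\tau$. We use the standard description of treewidth by elimination orders (see [2]). The vertices can be ordered so that the following holds for each $v$. If $C_v$ is the component of $v$ in the subgraph induced by $v$ and the earlier vertices, then its set $N(C_v)$ of outside neighbors has at most $\tau$ members. The components of $C_v-\{v\}$, and those of the whole graph, are again sets of the form $C_u$.

For such a set $C$, let $K(C)$ be the union of the $N(C)$-shadows of its bids. Adjacent bids of $C$ meet a common gap, so $K(C)$ is an $N(C)$-region. Start at a bid of $C$ and move along one of its sites in either direction. The first bid of $\mathcal C-C$ that we encounter belongs to $N(C)$. This has two consequences:

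- $K(C)$ meets no bid of $\mathcal C-C$.
- The shadows of the bids of $C$ are the same for every $S$ with $N(C)\subseteq S\subseteq\mathcal C-C$.

Now take $C=C_v$ and $S=N(C)\cup\{v\}$, and let $C_1,C_2,\dots$ be the components of $C-\{v\}$. By the second fact, each $K(C_i)$ is an $S$-region. It lies in $K(C)-v$, since adding $v$ only shrinks gaps. Each of its gaps contains part of a bid of $C_i$, so by the first fact no gap belongs to two of these regions. Hence they are disjoint.

By induction, the revenue of $C$ is among the sums considered for $\operatorname{val}(K(C))$. The same argument with $S=\emptyset$ combines the components of the whole graph in Step 3. ∎

**Proof of Theorems 1(a) and 2(a):** By Observations 4 and 5, Theorem 10 applies with $\varphi=\mu$ and $k=\mu+1$.

The algorithm applies only maxima and additions to the prices, in a pattern that does not depend on them. The sums it considers are exactly the revenues of the outcomes. A dynamic program of this kind gives a linear program, of size proportional to its number of operations, that projects onto the convex hull of the solutions it generates (Martin, Rardin and Campbell [13]). ∎

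The same algorithm finds how far a losing bid must be raised in order to win. By Theorem 1 of [15], it suffices to run it again without the bids that meet the losing one.

## 6 Structures of Unbounded Mobility

One construction gives all of our lower bounds.

**Observation 11** *Suppose that we are given a connected sequence of length $L$ with $k\ge2$ disjoint entry-exit paths, and a graph $H$ on $N$ vertices, with loops allowed. In polynomial time we can construct a set of at most $O(k^2L|X|N^6)$ bids and a target revenue. No outcome exceeds the target. Some outcome reaches it if and only if $H$ has vertices $z_1,\dots,z_k$ with $z_iz_j$ an edge for all $i<j$.*

**Proof:** Concatenate $\binom k2$ copies of the sequence, alternately forward and reversed. Index the copies by the pairs $i<j$. Let *row* $i$ be the union of all copies of the $i$th path. Where two copies of the sequence meet, an end of this path is joined by a wire to its mirror image. So the rows are connected and pairwise disjoint. Every copy of the sequence is connected and meets every row.

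A *label* for a position in copy $(i,j)$ is a triple $(u,u',z)$ of vertices of $H$, where $uu'$ is an edge. We require $z=u$ if the position is in row $i$, and $z=u'$ if it is in row $j$. Labels at the ends of a wire are *compatible* if they agree in $(u,u')$ when both ends are in the same copy, and agree in $z$ when both are in the same row. In a compatible labeling, each row $i$ has a single value $z_i$, and copy $(i,j)$ carries the pair $(z_i,z_j)$. Thus compatible labelings exist exactly for the tuples $z_1,\dots,z_k$ in the statement.

Number the triples from $1$ to $d=N^3$. Put $c_p=(2d+2)p$. If the concatenation has length $L'$, put $T=c_{L'+1}$. Submit the following bids:

- $B_p\times[c_p-\alpha,\,c_p+\alpha]$, for each position $p$ and each label $\alpha$ for $p$;
- $\{x\}\times[c_p+\alpha+1,\,c_q-\beta-1]$, for each wire on $x$ from $p$ to $q>p$ and each compatible pair of labels $\alpha,\beta$;
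- $\{x\}\times[1,\,c_p-\alpha-1]$ if $x$ first occurs at $p$, and $\{x\}\times[c_p+\alpha+1,\,T]$ if $x$ last occurs at $p$, for each label $\alpha$ for $p$.

Price each bid at its number of assets. The target is the number of assets on the sites that occur in the sequence. An outcome reaches it exactly when all those assets are sold. A compatible labeling gives such an outcome.

Conversely, suppose that all those assets are sold. For $x\in B_p$, the asset $(x,c_p)$ lies in every bid of the first kind for $p$ and in no other bid. So exactly one of these bids wins, and it selects a label for $p$. For a wire on $x$ from $p$ to $q$, the asset $(x,c_p+d+1)$ lies in every bid for that wire and in no other bid. So exactly one of these wins. It must fill the space between the winners at $p$ and $q$, and therefore their labels are compatible. ∎

**Proof of Theorem 1(b):** Given $k$ and a loopless graph $H$, enumerate the class until a family of mobility at least $k$ appears. Observation 4 gives a sequence to which Observation 11 applies. The time spent finding it depends only on $k$. A polynomial algorithm for the auction would therefore decide whether $H$ has a $k$-clique in time $h(k)N^{O(1)}$, with $h$ computable. The clique problem is W[1]-complete [4]. ∎

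For Theorem 2(b) we need two published results. First, suppose that a polytope has a formulation of size $t$. Evaluate any affine functions that are nonnegative on it at any of its points. The resulting matrix has nonnegative rank at most $t+1$ (Yannakakis [18]).

Second, let $\deg_+f$ be the least $d$ such that $f$ is a sum of nonnegative functions of at most $d$ variables each. Theorem 1.7 of [12] gives constants $c,C>0$ and, for each $N=2^b$, a function $g:[N]\times[N]\to\{-1,1\}$ with the following property. If $f\ge0$ on $\{-1,1\}^k$ has mean 1 and $b\ge C\log k$, then the matrix with entries $f(g(z_1,y_1),\dots,g(z_k,y_k))$, for $z,y\in[N]^k$, has nonnegative rank at least
$$N^{c(\deg_+(f+1/k)-8\deg f)}.$$

**Proof of Theorem 2(b):** Let $k\ge65$ be the odd member of $\{\mu-1,\mu\}$, and let
$$f(\xi)=\frac{(\sum_i\xi_i)^2-1}{k-1}=1+\frac{2}{k-1}\sum_{i<j}\xi_i\xi_j .$$
This function is nonnegative and has mean 1 and degree 2.

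Consider an assignment to $e\le(k+1)/2$ of the variables in which $j$ of them equal $1$. Give it the weight $(k/2)_j(k/2)_{e-j}/(k)_e$, where $(a)_j=a(a-1)\cdots(a-j+1)$. These weights are nonnegative and consistent under taking marginals. They therefore define a linear functional that is nonnegative on every nonnegative function of at most $(k+1)/2$ variables. It takes the value $1$ on the constant $1$ and the value $-1/(k-1)$ on each $\xi_i\xi_j$ with $i\ne j$. Its value on $f+1/k$ is thus $1/k-1/(k-1)<0$. Hence $\deg_+(f+1/k)>(k+1)/2$, and the matrix above has nonnegative rank at least $N^{ck/4}$.

Apply Observation 11 to the complete graph with all loops on $N$ vertices. The outcomes that reach the target span a face of the outcome polytope, and every $z\in[N]^k$ arises from one of them. On this face, the indicator of a given value of $(z_i,z_j)$ is a sum of the bid variables at one position of copy $(i,j)$. So for each $y$, the number $f(g(z_1,y_1),\dots,g(z_k,y_k))$ is given by an affine function that is nonnegative on the face.

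Passing to a face adds no inequalities. Every formulation therefore has size at least $N^{ck/4}-1$. For a fixed family and large $N$ we have $N\le m\le N^7$, which proves the claim. ∎

## 7 Structures With and Without Lines

The reduction proves NP-hardness when large flows can be obtained from short sequences. We show that in a hereditary class this happens exactly when there are long lines.

**Proof of Theorem 3(a):** By Observations 5 and 11, it suffices to construct a member of the class, together with a $k$-line, in time polynomial in $k$.

Suppose first that the intersection graphs of the members have arbitrarily long induced paths. Keep one site from each intersection along such a path, and delete the other sites and packages. It follows that the class contains, for every $k$, the family of singletons and consecutive pairs on $2k+1$ ordered sites. This family has an explicit $k$-line.

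Otherwise, induced paths have at most $\ell$ packages, for some constant $\ell$. Take a very long line. For each index $i$, choose a shortest path of packages from $o$ to $a_i$ inside $X_i$, and one from $o$ to $b_i$ inside $Y_i$. Record these packages, the sites $o,a_i,b_i$, and one site from each intersection along the two paths. Each record has bounded size. Color a pair $i<j$ by the lengths of its paths and by all equalities and memberships among the objects in its two records.

There are finitely many colors. By Ramsey's theorem, one color occurs on arbitrarily large monochromatic sets of indices. Take $k$ such indices, and delete all sites and non-singleton packages outside their records. The resulting family belongs to the class. It is determined by $k$ and the color, so it can be written down in polynomial time. The unions of the first $j$ paths to the $a$'s, and of the first $j$ paths to the $b$'s, for $j=1,\dots,k$, form a $k$-line in it. ∎

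For the converse, order the positions of a sequence partially. Put $p\preceq q$ if an increasing list of positions leads from $p$ to $q$ with consecutive packages intersecting. Rearranging the sequence in any way that respects $\preceq$ changes neither its wires nor its entries and exits. A difference of two down-sets can be made a block by such a rearrangement. So the remarks on blocks in Section 4 apply to it.

**Theorem 12** *Suppose that $\mathcal B$ has no $k$-line, and let $q$ be a positive integer. Every connected sequence with flow at least $24k^4q$ contains $r=\lfloor\sqrt q\rfloor$ disjoint connected subsequences, each with flow at least $q$.*

**Proof:** *Step 1: a least position.* By Observation 6(c), at most $4k^2$ positions cover all the sites of the sequence. Every exit lies above one of them. So for one such position $p_0$, at least $6k^2q$ of the disjoint paths end in the up-set of $p_0$. Their final portions inside this up-set are entry-exit paths for it. Restrict the sequence and the paths accordingly. Now there is a least position, and so every nonempty down-set is connected.

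*Step 2: a chain of connected sets.* Order the paths by their starting positions, and call the first $2kq$ of them *old*. Since $2k^2r(r+1)\le4k^2q$, there are $r$ disjoint blocks after the old starting positions, each containing $2k^2(r+1)$ further starting positions. If each block contains a connected subsequence with flow at least $q$, we are done. So let $W$ be a block that contains none. Let $P$ be the set of positions before $W$, and let $X_P$ be its set of sites.

For each starting position $t\in W$, take the component of $t$ in the part of $W$ up to $t$. Its set of sites meets $X_P$, because its first position shares a site with an earlier position, which must be in $P$. It also contains a site that first occurs at $t$. These sets of sites are therefore distinct and split by $X_P$, and any two are nested or disjoint. By Observation 6(b) and Dilworth's theorem, more than $k(r+1)$ of them form a chain.

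Take every $k$th member of this chain. We obtain components $G_0\subset\dots\subset G_{r+1}$ with sets of sites $R_0\subset\dots\subset R_{r+1}$. A chain of $k$ steps leads from $R_j$ to $R_{j+1}$, and each step adds a site outside $X_P$. Observation 6(a) now gives the following fact.

(∗) In a chain of connected sets lying between $R_j$ and $R_j\cup X_P$, fewer than $k$ steps add a site outside $R_{j+1}$.

*Step 3: two consequences.* Let $D_j\subseteq P$ be the down-set generated by the positions of $P$ whose packages meet $R_j$. Then the sets $I_j=D_j\cup G_j$ form an increasing sequence of down-sets.

First, fewer than $k$ old paths start outside $D_1$. To see this, begin with $R_0$ together with the sites of $D_0$, and add the packages of $P-D_0$ in order. All the resulting sets are connected. Suppose that an old path starts at $t\notin D_1$. A site that first occurs at $t$ is then outside $R_1$, and it is absent until $t$ is added. Now apply (∗).

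Second, fewer than $k$ positions of $D_j$ are the last occurrence, within $D_j$, of a site outside $R_{j+1}$. To see this, begin with $R_j$ and add the packages of $D_j$ in reverse order. Each meets $R_j$ or a later package of $D_j$, so (∗) applies again.

*Step 4: the subsequences.* Fix $j\in\{1,\dots,r\}$, and let $Q_j=I_{j+1}-I_j$. Follow each old path that starts in $D_1$ until it ends or is about to leave $I_{j+1}$ for the first time. The position $p$ reached is the last occurrence in $I_{j+1}$ of some site $x$. There are three cases.

- *$p\in G_{j+1}$.* The final portion of the path inside $G_{j+1}$ is an entry-exit path of $G_{j+1}$. By the choice of $W$, this happens for at most $q-1$ paths.
- *$p\in D_j$.* Then $x\notin R_{j+1}$, since all of $G_{j+1}$ comes after $p$. By Step 3, this happens for at most $k-1$ paths.
- *$p\in D_{j+1}-D_j$.* Again $x\notin R_{j+1}$. The final portion of the path inside $Q_j$ is an entry-exit path of a component of $Q_j$. This component contains the site $x$. It also meets $R_{j+1}$, because $p$ lies below a position of $P$ that meets $R_{j+1}$, and the positions between them are in $D_{j+1}-D_j$. So $R_{j+1}$ splits the set of sites of this component.

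The third case occurs for at least
$$2kq-2(k-1)-(q-1)>(2k-1)(q-1)$$
paths. By Observation 6(b), at most $2k-1$ components are involved. One of them therefore has flow at least $q$. The sets $Q_1,\dots,Q_r$ are disjoint, so the proof is complete. ∎

**Proof of Theorem 3(b):** Let $\Lambda=25k^4$, which is a perfect square. By Theorem 12 and induction on $i$, a connected sequence with flow at least $\Lambda^i$ has length at least $\Lambda^{i(i-1)/4}$. Hence every connected sequence of length at most $m$ has flow at most
$$\Lambda^{2+2\sqrt{\log_\Lambda m}}=2^{O(\sqrt{\log m})}.$$
Now apply Theorem 10. ∎

**Proof of Theorem 3(c):** Draw a graph with its vertices $1,\dots,L$ in order around a circle and its edges as chords. The *crossing graph* has the chords as vertices, and joins two chords if they cross. Hickingbotham, Illingworth, Mohar and Wood [11] construct such drawings of graphs with arbitrarily large clique minors, in which the crossing graph is 2-degenerate. These graphs have unbounded treewidth, and their crossing graphs contain no $K_{3,3}$.

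For any drawing whose crossing graph has no $K_{3,3}$, take the chords and one extra element as sites. Say that a chord $ij$ *spans* $p$ if $i<p<j$. Let $B_p$ consist of all sites except the chords that span $p$. The packages are the singletons and the sets $B_p$. The graph of $(B_1,\dots,B_L)$ contains the drawn graph. By Theorem 7 and Observation 4, these families have unbounded mobility.

A connected set with at least two sites has the form $\bigcup_{p\in J}B_p$. It omits exactly the chords that span every point of $J$. Suppose that there is a 4-line. Let $X_1$, $X_1\cup X_4$ and $Y_4$ correspond to index sets $J_1\subseteq J$ and $J'$.

Each of $a_2,a_3,a_4$ spans all of $J_1$ and all of $J'$, but not all of $J$. Each of $b_2,b_3,b_4$ spans all of $J$, but not all of $J'$. So any such $a_i$ and $b_j$ span a common point, and neither interval contains the other. They therefore cross, which gives a $K_{3,3}$. This contradiction shows that there is no 4-line.

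Deleting sites or packages creates no lines. The hereditary closure of these families is thus the required class. ∎

## 8 Concluding Remarks

A designer who offers packages of sites for arbitrary intervals, and who allows bids on single sites, can now test a proposed family by playing one game on it. The test does not involve prices or the number of periods. If the mobility is small, one dynamic program finds the winners, without being given any decomposition. If the mobility grows, no change of algorithm restores polynomial time, under the assumptions of Theorem 1(b). The examples suggest caution in granting requests for extra packages, since one addition can turn a nested family into a family of large mobility.

Several limits should be kept in mind. The exponents in our algorithm are large, and we have not tried to reduce them. Our lower bounds use bids on single sites for long intervals, so a rule that forbids these may be manageable despite high mobility. We do not classify auctions that lack an ordered dimension, or those that limit how many bids one bidder may win. Finally, we do not know whether the running time in Theorem 3(b) can be made quasi-polynomial.
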